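\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathring{w}}

\title{Adapting to Varying Norms with a Single Regularized Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cutkosky2020} showed that for any convex domain and any increasing sequence of seminorms with strongly convex squares, an online learner can guarantee regret $\tilde O\big(\|\w\|_{T-1}\sqrt{\sum_t\|g_t\|_{t-1,\star}^2}\big)$ against all comparators $\w$ at once. That proof combines a direction learner, a coin-betting learner and two reductions. We prove the same guarantee with one instance of Follow-the-Regularized-Leader, run directly on the domain with one extra scalar variable. The analysis is a single elementary inequality followed by a telescoping sum. It uses no earlier regret bound, and each term of the result is at most the corresponding term of the original explicit bound.
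\end{abstract}

\section{Introduction}

This paper concerns online convex optimization \citep{zinkevich2003,shalev2007}. In each of $T$ rounds a learner selects a point $w_t$ from a convex set $W$ and is then shown a convex loss $\ell_t$. If $g_t$ is a subgradient of $\ell_t$ at $w_t$, the learner's total loss exceeds that of a fixed $\w\in W$ by at most
\[
R_T(\w)=\sum_{t=1}^T\langle g_t,w_t-\w\rangle ,
\]
which we call the \emph{regret}. An adaptive algorithm has small regret when $\w$ or the $g_t$ are small, without being told so in advance.

The main theorem of \citet[Theorem 5]{cutkosky2020} allows the meaning of ``small'' to change during the game. It takes an increasing sequence of seminorms $\|\cdot\|_0,\dots,\|\cdot\|_{T-1}$, revealed one at a time, and provides an algorithm with
\begin{equation}\label{eqn:goal}
R_T(\w)\le\tilde O\left(\|\w\|_{T-1}\sqrt{\sum_{t=1}^T\|g_t\|_{t-1,\star}^2}\right)\qquad\text{for all }\w\in W.
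\end{equation}
Full-matrix regret bounds on general domains follow by building the seminorms from past gradients.

The original proof has four layers. Follow-the-Regularized-Leader (FTRL) on shrinking unit balls learns a direction. A coin-betting algorithm learns a magnitude; it contains a second FTRL instance, and is analyzed through a wealth bound and a convex conjugate. One reduction multiplies the two outputs. Another enforces the constraint $W$ through projections and surrogate losses.

We replace all four layers by one minimization. With $S_t=1+\sum_{i\le t}\|g_i\|_{i-1,\star}^2$, our learner minimizes
\[
\sum_{i=1}^t\langle g_i,w\rangle+\sqrt{\frac{2S_t}{\sigma}}\,\|w\|_t+\frac{3S_t\|w\|_t^2}{y}+y\log\frac{y\sqrt{S_t}}{\epsilon}
\]
jointly over $w\in W$ and a scalar $y\ge2\|w\|_t$, and plays $w$. Here $\sigma$ is the strong-convexity constant of the seminorms and $\epsilon>0$ is arbitrary. We show that in every round the minimum value changes by at least the learner's loss. The regret is then at most $\epsilon$ plus the regularizer evaluated at $\w$, with $y$ chosen in hindsight, and this is already (\ref{eqn:goal}). The domain and the changing seminorms need no separate argument. The domain enters only through first-order optimality, and enlarging the seminorm can only raise the minimum.

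Our algorithm differs from the original one. What we reprove is the guarantee, with the same hypotheses, logarithmic factors and dependence on $\sigma$, and with constants that are no larger.

Section \ref{sec:background} fixes the setting and describes earlier work. Section \ref{sec:learning} contains the proof. The appendices discuss the existence of minimizers and the $O(\cdot)$ form of the original statement.

\section{Preliminaries}\label{sec:background}

\subsection{Notation and Setup}\label{sec:setup}

Let $W$ be a nonempty convex subset of a real vector space $X$ of any dimension. It need not be bounded or contain the origin. For a seminorm $\|\cdot\|$ and a linear functional $g$, put $\|g\|_\star=\sup_{\|x\|\le1}\langle g,x\rangle$. When this is finite, $|\langle g,x\rangle|\le\|g\|_\star\|x\|$ for all $x$.

Our hypotheses are those of \citet{cutkosky2020}. The seminorm $\|\cdot\|_{t-1}$ is known when $w_t$ is chosen and may depend on the past. We have $\|x\|_{t-1}\le\|x\|_t$ for all $x$, and $\|g_t\|_{t-1,\star}\le1$. Finally, for a known $\sigma>0$, each $\frac12\|\cdot\|_t^2$ is $\sigma$-strongly convex with respect to $\|\cdot\|_t$. That is, each of the seminorms satisfies
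\begin{equation}\label{eqn:sc}
\|(1-p)x+px'\|^2\le(1-p)\|x\|^2+p\|x'\|^2-\sigma p(1-p)\|x-x'\|^2\qquad(x,x'\in X,\ 0\le p\le1).
\end{equation}
Like the original paper, we take the minima in the algorithm to be attained. Appendix \ref{sec:existence} shows that this convention can be dropped.

We use two standard bounds on the logarithm: $\log x\le x-1$ for $x>0$, and $\log(1-k)\ge-k-k^2$ for $|k|\le\frac12$. The second holds because $\log(1-k)+k+k^2$ vanishes at $0$ and has derivative $k(1-2k)/(1-k)$.

\subsection{Follow-the-Regularized-Leader}

FTRL plays a minimizer of the past losses plus a regularizer. Tracking the minimum value from round to round is the classical way to analyze it \citep{shalev2007,mcmahan2017,orabona2019}, and we do the same. The usual regret theorem asks for a regularizer that is strongly convex on the whole domain. Such a function grows at least quadratically, whereas (\ref{eqn:goal}) is nearly linear in $\|\w\|_{T-1}$. We therefore prove the one-round inequality directly.

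\subsection{Parameter-Free Algorithms}

Nearly linear dependence on the comparator can be obtained by coin betting \citep{orabona2016}. The reductions of \citet{cutkosky2018} carry this to general norms and domains, and \citet{cutkosky2020} combines them with the one-dimensional learner of \citet{cutkosky2019}. We borrow two ideas from this line of work. One is the separation of magnitude from direction, which here is just a triangle inequality. The other is the use of the bound on $\log(1-k)$, familiar from \citet{cesa2007}.

A second line of work uses regularizers of nearly linear growth directly \citep{orabona2013,cutkosky2017,orabona2021,jacobsen2022}. From it we take the principle that the growth of the regularizer should pay for the movement of the iterates. The closest to our argument is \citet{jacobsen2022}, who treat a fixed Hilbert norm. Their regularizer is the integral of a minimum over learning rates, and its stability is proved through conditions on third derivatives. We keep the tuning parameter as a variable of the optimization problem, which makes the Bregman divergence an explicit sum of simple terms.

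Adding a scalar coordinate whose value is optimized in the analysis is also the basis of the conic lifting of \citet{kwon2026} and \citet{grand2026}. For a fixed norm, the latter obtain parameter-free bounds on closed convex domains by FTRL, without the reductions of \citet{cutkosky2018}. They work on the cone over $W\times\{1\}$, modify the losses, and divide by the added coordinate to get a prediction. In our algorithm the losses and predictions are left as they are, and the scalar affects only the regularization.

\section{Adapting to Varying Norms with One Leader}\label{sec:learning}

Fix $\epsilon>0$. For $S\ge1$, $r\ge0$ and $y>0$, define
\[
h_S(r,y)=\sqrt{\frac{2S}{\sigma}}\,r+\frac{3Sr^2}{y}+y\log\frac{y\sqrt S}{\epsilon}.
\]
This function is increasing in $r$. Recall that $S_t=1+\sum_{i=1}^t\|g_i\|_{i-1,\star}^2$, and set
\[
F_t(w,y)=\sum_{i=1}^t\langle g_i,w\rangle+h_{S_t}(\|w\|_t,y),\qquad
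K_t=\{(w,y)\in W\times(0,\infty):\ 2\|w\|_t\le y\}.
\]

\begin{algorithm}[ht]
\caption{Single Leader for Varying Norms}\label{alg:main}
\begin{algorithmic}
\STATE{\bfseries Input:} convex domain $W$, constants $\sigma>0$ and $\epsilon>0$.
\FOR{$t=1,\dots,T$}
\STATE Let $(w_t,y_t)$ minimize $F_{t-1}$ over $K_{t-1}$.
\STATE Play $w_t$ and observe $g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{One Round}

The following lemma involves only one seminorm. It says that after $S$ is raised by $\gamma^2$, the objective at any point exceeds the old minimum by at least $\gamma$ times the distance to the old minimizer.

\begin{Lemma}\label{thm:step}
Let $\|\cdot\|$ be a seminorm satisfying (\ref{eqn:sc}), let $\theta$ be a linear functional, and let $S\ge1$. Suppose that $(w,y)$ minimizes $F(u,z)=\langle\theta,u\rangle+h_S(\|u\|,z)$ over $K=\{(u,z)\in W\times(0,\infty):2\|u\|\le z\}$. Then for all $(u,z)\in K$ and $\gamma\in[0,1]$,
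\[
\langle\theta,u\rangle+h_{S+\gamma^2}(\|u\|,z)\ \ge\ F(w,y)+\gamma\|u-w\|.
\]
\end{Lemma}

\begin{proof}
Write $r=\|w\|$, $s=\|u\|$ and $B=\sqrt{2S/\sigma}$. The ratios $a=r/y$ and $b=s/z$ lie in $[0,\frac12]$. Let $\delta=\|u/s-w/r\|$, with $\delta=0$ if $rs=0$. The identities $u-w=s(u/s-w/r)+(s-r)w/r$ and $s-r=z(b-a)+a(z-y)$ give
\begin{equation}\label{eqn:split}
\|u-w\|\le s\delta+|s-r|\le s\delta+z|b-a|+a|y-z|,
\end{equation}
where the first inequality is immediate if $rs=0$. The three terms of $h_S$ will control these three terms in turn.

\medskip\noindent\emph{Step 1: optimality.}
Let $N$ be the right derivative at $0$ of the convex function $n(\lambda)=\|(1-\lambda)w+\lambda u\|$. We claim that
\[
N\le s-r-\tfrac\sigma2s\delta^2.
\]
If $rs=0$, this is convexity. Otherwise, for $\lambda\in(0,1)$ put $m=r+\lambda(s-r)$ and $p=\lambda s/m$. Applying (\ref{eqn:sc}) to the unit vectors $w/r$ and $u/s$ gives
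\[
n(\lambda)=m\left\|(1-p)\frac wr+p\frac us\right\|\le m\sqrt{1-\sigma p(1-p)\delta^2}\le m-\tfrac\sigma2\lambda s(1-p)\delta^2 .
\]
Subtract $r$, divide by $\lambda$ and let $\lambda\to0$. Then $p\to0$ and the claim follows.

Since $K$ is convex, the derivative of $F$ at $(w,y)$ in the direction of $(u,z)$ is nonnegative:
\[
\langle\theta,u-w\rangle+N\,\partial_rh_S+(z-y)\,\partial_yh_S\ge0 .
\]
The partial derivatives are taken at $(r,y)$, so $\partial_rh_S=B+6Sa\ge B$ and $\partial_yh_S=1-3Sa^2+\log(y\sqrt S/\epsilon)$. Using the claim, and writing $\phi(x)=x-1-\log x$, we get
\begin{align}
F(u,z)-F(w,y)&\ge\tfrac{\sigma B}2s\delta^2+h_S(s,z)-h_S(r,y)-(s-r)\,\partial_rh_S-(z-y)\,\partial_yh_S\nonumber\\
&=\tfrac{\sigma B}2s\delta^2+3Sz(b-a)^2+z\phi(y/z).\label{eqn:gap}
\end{align}

\noindent\emph{Step 2: comparing (\ref{eqn:split}) with (\ref{eqn:gap}).}
Let $q=\gamma^2/S\in[0,1]$. We have
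\begin{align*}
\gamma s\delta&\le\tfrac{\sigma B}2s\delta^2+\tfrac q4Bs,\\
2\gamma z|b-a|&\le3Sz(b-a)^2+\tfrac q3z,\\
\gamma a|y-z|&\le z\phi(y/z)+z\gamma^2a^2\le z\phi(y/z)+\gamma^2s^2/z+\gamma z|b-a|.
\end{align*}
The first two lines are the AM--GM inequality, with $\sigma B^2=2S$ in the first. For the third, take $x=y/z$ and $k=\pm\gamma a$, so that $|k|\le\frac12$. Then $\log x-k-k^2\le\log((1-k)x)\le(1-k)x-1$, which rearranges to $k(x-1)\le\phi(x)+k^2$. The final inequality uses $a^2\le b^2+|b-a|$, valid since $a+b\le1$, and $\gamma^2\le\gamma$. Adding the three lines and applying (\ref{eqn:split}) and (\ref{eqn:gap}) yields
\begin{equation}\label{eqn:cost}
\gamma\|u-w\|\le F(u,z)-F(w,y)+\left[\tfrac q4Bs+\gamma^2s^2/z+\tfrac q3z\right].
\end{equation}

\noindent\emph{Step 3: raising $S$.}
By the definition of $h$,
\[
h_{S+\gamma^2}(s,z)-h_S(s,z)=(\sqrt{1+q}-1)Bs+3\gamma^2s^2/z+\tfrac12\log(1+q)\,z .
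\]
The inequalities $\sqrt{1+q}-1\ge q/4$ and $\frac12\log(1+q)\ge q/3$ hold at $q=0$ and $q=1$, and so on $[0,1]$ by concavity. Hence this difference is at least the bracket in (\ref{eqn:cost}), which proves the lemma.
\end{proof}

\subsection{The Regret Bound}

\begin{Theorem}\label{thm:main}
Under the hypotheses of Section \ref{sec:setup}, Algorithm \ref{alg:main} plays only points of $W$, and for every $\w\in W$,
\[
R_T(\w)\le\epsilon+2U\max\left(\sqrt{3S_TL},\ 2L\right)+U\sqrt{\frac{2S_T}{\sigma}},
\]
where $U=\|\w\|_{T-1}$, $S_T=1+\sum_{t=1}^T\|g_t\|_{t-1,\star}^2$ and $L=\log(e+2US_T/\epsilon)$.
\end{Theorem}

\begin{proof}
We have $w_t\in W$ by construction. The algorithm never uses $\|\cdot\|_T$, so define it to be $\|\cdot\|_{T-1}$. Let $M_t=\inf_{K_t}F_t$ and $\gamma_t=\|g_t\|_{t-1,\star}$. Because the seminorms increase, any $(u,z)\in K_t$ also lies in $K_{t-1}$, and $h_{S_t}(\|u\|_t,z)\ge h_{S_t}(\|u\|_{t-1},z)$. So Lemma \ref{thm:step}, applied to $F_{t-1}$ with $\gamma=\gamma_t$, gives
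\[
F_t(u,z)\ge\langle g_t,u\rangle+M_{t-1}+\gamma_t\|u-w_t\|_{t-1}\ge M_{t-1}+\langle g_t,w_t\rangle .
\]
Thus $\langle g_t,w_t\rangle\le M_t-M_{t-1}$. Sum over $t$, and use $M_T\le F_T(\w,z)$ and $M_0\ge\min_{y>0}y\log(y/\epsilon)=-\epsilon/e$. We obtain
\begin{equation}\label{eqn:master}
R_T(\w)\le\frac\epsilon e+U\sqrt{\frac{2S_T}\sigma}+\frac{3S_TU^2}z+z\log\frac{z\sqrt{S_T}}\epsilon\qquad\text{for all positive }z\ge2U.
\end{equation}
If $U=0$, let $z\to0$. Otherwise take $z=U\max(\sqrt{3S_T/L},\,2)$. Then $3S_TU^2\le z^2L$, and $z\sqrt{S_T}\le2US_T$ because $L,S_T\ge1$. Each of the last two terms of (\ref{eqn:master}) is therefore at most $zL=U\max(\sqrt{3S_TL},\,2L)$.
\end{proof}

For comparison, put $V_t=S_t-1$. With its constants written out, Theorem 5 of \citet[Appendix D]{cutkosky2020} is the bound
\begin{equation}\label{eqn:original}
R_T(\w)\le\epsilon+2U\max\left(\sqrt{3S_TL'},\ 2L'\right)+2U\sqrt{\frac{S_{T-1}}\sigma},\qquad L'=\log\left(e+\frac{U(6+11V_T)}\epsilon\right).
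\end{equation}
Since $L\le L'$ and $S_T\le2S_{T-1}$, Theorem \ref{thm:main} implies (\ref{eqn:original}) term by term, for all values of the parameters.

The unconstrained case shows what the scalar $y$ means. If $W=X$, substitute $w=yx$ and let $\Delta=\|\sum_{i\le t}g_i\|_{t,\star}-\sqrt{2S_t/\sigma}$. The minimizer is $w_{t+1}=a\,y_{t+1}v$, where $v$ is a unit vector minimizing $\sum_{i\le t}\langle g_i,v\rangle$, the number $a$ is $\Delta/(6S_t)$ clipped to $[0,\frac12]$, and
\[
y_{t+1}=\frac{\epsilon}{e\sqrt{S_t}}\exp\left(a\Delta-3S_ta^2\right).
\]
So $y$ plays the part of the wealth potential in coin betting, and $a$ that of the betting fraction.

\section{Conclusion}

We have derived the varying-norms guarantee from one FTRL instance and one inequality. The full-matrix and AdaGrad-style bounds of \citet[Theorems 6 and 7]{cutkosky2020} use the underlying algorithm only through this guarantee, so they hold for Algorithm \ref{alg:main} as well.

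One difference is computational. On a general domain our update solves a convex program over $K_t$, while the original algorithm accesses $W$ through one projection and a subgradient of the distance function. It would be interesting to know whether an equally short analysis applies to an update with one projection per round.

\appendix

\section{Existence of Minimizers}\label{sec:existence}

Here we show that the bound of Theorem \ref{thm:main} can be achieved even when the minima are not attained. We use two textbook facts. A uniformly convex Banach space is reflexive (the Milman--Pettis theorem). On a nonempty closed convex subset of a reflexive space, a continuous convex function with bounded sublevel sets attains its minimum.

Fix a round $t$ and write $\|\cdot\|=\|\cdot\|_{t-1}$. Let $\bar X$ be the completion of $X/\{x:\|x\|=0\}$, and let $\bar W$ be the closure of the image of $W$. The functionals $g_1,\dots,g_t$ have dual norm at most $1$ with respect to $\|\cdot\|$, so they extend to $\bar X$. Inequality (\ref{eqn:sc}) extends by continuity, so $\bar X$ is uniformly convex.

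Consider $F_{t-1}$ on the closed convex set $\bar K=\{(w,y)\in\bar W\times\R:2\|w\|\le y\}$, giving it the value $0$ at $(0,0)$ if that point belongs to $\bar K$. It is convex and continuous, and it is at least $y\log(y/\epsilon)-ty/2$. Hence it has a minimizer $(\bar w_t,\bar y_t)$. We have $\bar y_t>0$, because if $(0,0)\in\bar K$ then $F_{t-1}(0,y)<0$ for small $y>0$. The minimum equals $M_{t-1}$, because the image of $K_{t-1}$ is dense in $\bar K$. In particular, Algorithm \ref{alg:main} is well defined as written whenever $W\subset\R^d$ is closed and the seminorms are norms.

In general, play any $w_t\in W$ whose image is within $\epsilon2^{-t-1}$ of $\bar w_t$. Applying Lemma \ref{thm:step} in $\bar X$ gives
\[
M_t-M_{t-1}\ge\langle g_t,\bar w_t\rangle\ge\langle g_t,w_t\rangle-\epsilon2^{-t-1}.
\]
This adds at most $\epsilon/2$ to (\ref{eqn:master}). Since $1/e+1/2<1$, the bound of Theorem \ref{thm:main} is unchanged.

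\section{The Asymptotic Form of the Bound}

The main text of \citet{cutkosky2020} abbreviates (\ref{eqn:original}) as
\[
O\left(\epsilon+\frac{U}{\min(1,\sqrt\sigma)}\max\left(\sqrt{1+V_T\Lambda},\ \Lambda\right)\right),\qquad\Lambda=\log\left(1+\frac{UV_T}\epsilon\right).
\]
When $V_T\ge1$ and $UV_T\ge\epsilon$, we have $S_T\le2V_T$ and $1\le L\le3\Lambda$, so Theorem \ref{thm:main} gives this expression with an absolute constant. When $V_T\ge1$ and $UV_T<\epsilon$, it gives $O(\epsilon/\min(1,\sqrt\sigma))$, as does (\ref{eqn:original}).

We compared against the explicit form because no algorithm satisfies the abbreviation literally as $V_T\to0$. Suppose one did, with constant $C$, on $W=\R$ with the absolute value as norm. Taking $\w=0$ shows that $P_t=C\epsilon-\sum_{i\le t}g_iw_i$ is nonnegative on every loss sequence. Since $g_t$ may be $\pm1$, this forces $|w_t|\le P_{t-1}$. Now fix $c>2C$, and let $g_t=-c/T$ for all $t$, where $T\ge c$. Then $P_T\le C\epsilon e^c$, so the regret against $\w=\epsilon e^c$ is at least $C\epsilon+(c-C)\w$. But $V_T=c^2/T$, so the supposed bound tends to $C\epsilon+C\w$ as $T\to\infty$, a contradiction.

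\end{document}
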